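\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newcommand{\R}{{\bf R}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\E}{{\bf E}}
\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\rfat}{\mathrm{rfat}}
\newcommand{\cone}{\mathrm{cone}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf Sparsifiers, Coresets, Relative Error,\\ and Scale-sensitive Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparsifier of a weighted data set is a reweighted subset that preserves, to within a small relative error, the sum of every function in a given nonnegative class. We show that, for every class, the number of points a sparsifier needs is determined by a scale-sensitive dimension: the fat-shattering dimension, measured on a logarithmic scale, of the cone that the class generates. The upper and lower bounds differ only by absolute constant factors in the size and the scale. We apply this result to show that every set system of chain length $t$ has sparsifiers of size $O(t/\epsilon^2)$, which removes all logarithmic factors from a theorem of Brakensiek and Guruswami. It also gives coresets of optimal size for $k$-means in finite metric spaces, and a common proof of the linear-size sparsification theorems of Batson, Spielman and Srivastava and of Reis and Rothvoss. Using Bartlett and Long's prediction strategy for concepts with don't-cares, we then find the exact scale at which the dimension must be finite for sparsifiers of bounded size to exist.
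\end{abstract}

\section{Introduction}

In the sparsification problem, a class $F$ of nonnegative functions on a set $X$ is fixed, and we are handed finitely many points of $X$ with weights. We must discard all but a few of the points and reweight the rest, so that the weighted sum of each $f\in F$ changes by a factor between $e^{-\epsilon}$ and $e^{\epsilon}$. If the points are the edges of a graph and $F$ consists of its cuts, the result is a cut sparsifier \cite{BK}. If the points are examples and $F$ consists of the losses of the hypotheses in a model, it is a coreset. Let $m_F(\epsilon)$ be the number of points that must be kept in the worst case.

For bounded functions, additive error and random samples, the corresponding question has a combinatorial answer. Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH} characterized uniform convergence by the fat-shattering function of Kearns and Schapire \cite{KS}. Bartlett and Long \cite{BL} located the relevant scale to within a factor of two. That gap was closed for learning by Long \cite{Long}, and for uniform convergence in \cite{AMMSW,AHMW}. For sparsification, the standard general tool is sensitivity sampling \cite{LS,FL}. Its bounds multiply a total sensitivity by a dimension, and can be far from tight.

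In this paper, we define $\rfat_F$ to be the fat-shattering function of the logarithms of the nonnegative combinations of members of $F$. We prove (Theorems~\ref{t:main} and~\ref{t:lower}) that there is an absolute constant $C$ such that, for every $F$ and every $0<\epsilon\le1$,
\[
\frac12\,\rfat_F(\epsilon)\;\le\; m_F(\epsilon)\;\le\; C\,\rfat_F(\epsilon/C).
\]
The bounds contain no logarithms, and do not depend on the number of points, their weights, or the range of the functions. One way to avoid logarithms is to shrink the data set repeatedly by partial colorings \cite{RR22,RR26}. The errors of the rounds then add up, so one needs information at finer and finer scales. Our bound uses a single scale.

The dimension is often easy to estimate. For a set system of chain length $t$, we obtain
\[
m_F(\epsilon)=O\left(t/\epsilon^2\right).
\]
Brakensiek and Guruswami \cite{BG} showed that $t$ points are necessary, and proved this upper bound with an additional factor polylogarithmic in the number of points. Cuts in graphs show that $t/\epsilon^2$ is the right order in general \cite{ACKQWZ}. The bound applies to every weighted constraint satisfaction problem. It gives linear-size sparsifiers for hypergraph cuts, linear codes and matroid quotients, where the bounds of \cite{CKN,KPS,Q} have logarithmic factors. (Our claim of novelty is for the general statement. The recent method of \cite{RR26} may also reach some of these special cases.)

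For $k$-means with $n$ permitted centers in any metric space, we obtain
\[
m_F(\epsilon)=O\left(\frac{k\log n}{\epsilon^2}\right).
\]
This matches the lower bound of \cite{CLSS}. It was known for $k$-median \cite{FL}, and for $k$-means up to logarithmic factors \cite{CSS}. For $p$th powers of the functions in an $n$-dimensional space, with $0<p\le 2$, we obtain $O(n/\epsilon^2)$. This is the theorem of Batson, Spielman and Srivastava \cite{BSS} when $p=2$, and that of Reis and Rothvoss \cite{RR26} when $p=1$. A related result for the whole range appears in \cite{Lp}.

We also settle the analogue of Bartlett and Long's question about the scale. For every $\epsilon>0$, however large, $m_F(\epsilon)$ is finite if $\rfat_F$ is finite at some scale below $\epsilon/2$, and infinite if $\rfat_F$ is infinite at some scale above $\epsilon/2$. In the first case the size is still linear in the dimension, with a constant that depends on $\epsilon$ and the scale.

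Haussler \cite{Hau} and Bartlett and Long \cite{BL} used prediction bounds to control packing numbers. We use them to control the volumes of coordinate projections. Such volumes were related to fat-shattering in \cite{RV}, and to partial colorings in \cite{DNTT}. Here they bound the number of tight constraints in a convex program with random constraints, in the spirit of Clarkson \cite{Cl}. The Lagrange multipliers of this program form the sparsifier. The program ranges over the cone generated by $F$, and we make no claim about its running time.

\section{Definitions}

Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

\subsection{Definitions for sparsification}
Let $F$ be a set of functions from $X$ to $[0,\infty)$. A {\em weighting} is a finitely supported function $\mu:X\to[0,\infty)$, and we write $\mu(f)=\sum_x\mu_xf(x)$. A weighting $\nu$ is an {\em $\epsilon$-sparsifier} of $\mu$ if its support is contained in that of $\mu$ and
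\[
e^{-\epsilon}\mu(f)\le\nu(f)\le e^{\epsilon}\mu(f)\qquad\mbox{for all } f\in F.
\]
Its {\em size} is the number of points in its support. Define $m_F(\epsilon)$ to be the least $m$ such that every weighting has an $\epsilon$-sparsifier of size at most $m$, or $\infty$ if there is no such $m$.

\subsection{Definitions relating to $\fat$ and $\rfat$}
A set $S\subseteq\R^k$ {\em $\gamma$-shatters} a set $\sigma$ of coordinates if there are thresholds $r_i$ such that, for each $y\in\{-1,1\}^\sigma$, some $v\in S$ has $y_i(v_i-r_i)\ge\gamma$ for all $i\in\sigma$. Let $\fat_S(\gamma)$ be the largest size of such a $\sigma$.

Let $\cone(F)$ be the set of finite nonnegative combinations of members of $F$. A sparsifier for $F$ is also one for $\cone(F)$. A cone of functions {\em $\gamma$-relatively shatters} $x_1,\ldots,x_d$ if there are thresholds $r_i>0$ such that, for each $y\in\{-1,1\}^d$, some $g$ in the cone has
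\[
\begin{array}{ll}
g(x_i)\ge e^{\gamma}r_i&\mbox{if $y_i=1$,}\\
g(x_i)\le e^{-\gamma}r_i&\mbox{if $y_i=-1$.}
\end{array}
\]
Define $\rfat_F(\gamma)$ to be the supremum of the sizes of the sets that $\cone(F)$ $\gamma$-relatively shatters.

When a convex set shatters, its restriction to the shattered coordinates contains the whole box $\prod_i[r_i-\gamma,r_i+\gamma]$, or $\prod_i[e^{-\gamma}r_i,e^\gamma r_i]$ in the relative case. Indeed, any linear functional is at least as large at one of the witnesses as it is anywhere on the box, so the box lies in the convex hull of the witnesses.

\subsection{Volumes}
Write $S|_\sigma$ for the restriction of $S$ to the coordinates in $\sigma$, and $\vol(S|_\sigma)$ for its $|\sigma|$-dimensional volume, which is $1$ if $\sigma$ is empty. For a nonempty compact convex $P\subseteq\R^k$ and $s_i\ge0$, adding one segment at a time gives
\begin{equation}\label{e:steiner}
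\vol\Big(P+\prod_{i=1}^k[0,s_i]\Big)=\sum_{\sigma\subseteq\{1,\ldots,k\}}\vol(P|_\sigma)\prod_{i\notin\sigma}s_i.
\end{equation}
We also use the inequality of Rogers and Shephard \cite{RS},
\begin{equation}\label{e:rs}
\vol(P-P)\le4^k\,\vol(P).
\end{equation}

\subsection{The normalized cone}\label{s:standing}
To sparsify $\mu$, we may replace $X$ with the support of $\mu$. We may also replace $\cone(F)$ with its closure, at the cost of an arbitrarily small change of scale: a set that the closure shatters at some scale is shattered by $\cone(F)$ at every smaller scale. If $\rfat_F(\gamma)=0$, then all members of $F$ vanish and there is nothing to prove.

The proofs in Sections~\ref{s:volume}, \ref{s:patterns}, \ref{s:size} and~\ref{s:scale} therefore use the following setting. The set $X$ is finite and $\mu$ is positive on $X$. The set $G\subseteq[0,\infty)^X$ is a closed convex cone that does not $\gamma$-relatively shatter $d+1$ points, where $d\ge1$. We put
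\[
\kappa=e^{2\gamma},\qquad K=\{g\in G:\mu(g)\le1\},\qquad \mu^\sigma=\prod_{x\in\sigma}\mu_x .
\]
Note that $K$ is compact and convex, and contains $0$.

\section{Prediction and volume}\label{s:volume}

Draw a point of a set $V$ with probability proportional to a weight $\omega$, and guess each coordinate from the others by choosing the heaviest point on the corresponding line. The first lemma says that the expected number of wrong guesses is at most the dimension of $V$. This is the one-inclusion bound of \cite{HLW}, with weights as in \cite{Hau} and many labels as in \cite{RBR}. We include a proof.

\begin{lemma}\label{l:density}
Choose $V\subseteq\Z^k$ with $\fat_V(1/2)\le d$, and a summable $\omega:V\to(0,\infty)$. Then, summing over the axis-parallel lines $\ell$ that meet $V$,
\[
\sum_{\ell}\max_{v\in V\cap\ell}\omega(v)\ge(k-d)\sum_{v\in V}\omega(v).
\]
\end{lemma}
{\bf Proof}: Integrating over the finite sets $\{\omega>s\}$, we may assume that $V$ is finite and $\omega=1$. Let $N_i(V)$ be the size of the set obtained from $V$ by deleting coordinate $i$. We show that $\sum_iN_i(V)\ge(k-d)|V|$ by induction on $k$. The case $k=0$ is trivial.

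Let $V_*$ be obtained by deleting coordinate $k$. For $j\in\Z$, let $V_j$ be the set of $u$ such that $(u,j)\in V$ and $(u,j')\in V$ for some $j'<j$. Then $|V|=|V_*|+\sum_j|V_j|$. Applying this identity after deleting a coordinate $i<k$ gives $N_i(V)\ge N_i(V_*)+\sum_jN_i(V_j)$. A set shattered by $V_j$, together with coordinate $k$ at threshold $j-1/2$, is shattered by $V$. So each nonempty $V_j$ has dimension at most $d-1$. Since $N_k(V)=|V_*|$, induction gives
\[
\sum_iN_i(V)\ge|V_*|+(k-1-d)|V_*|+(k-d)\sum_j|V_j|=(k-d)|V|.
\]
\qed

\begin{lemma}\label{l:growth}
Choose a nonempty compact convex $P\subseteq\R^k$ and $\beta,s>0$. Let $D=\fat_P(\beta)$. Then
\[
\vol(P+[0,s]^k)\ge\Big(1+\frac{s}{2\beta}\Big)^{k-D}\vol(P).
\]
\end{lemma}
{\bf Proof}: Let $u$ be uniform on $[0,1]^\sigma$, and apply Lemma~\ref{l:density} with $\omega=1$ to $\{v\in\Z^\sigma:2\beta(v+u)\in P|_\sigma\}$. Taking expectations,
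\[
(|\sigma|-D)\,\vol(P|_\sigma)\le2\beta\sum_{i\in\sigma}\vol(P|_{\sigma-i}).
\]
Let $a_l$ be the sum of $\vol(P|_\sigma)$ over $|\sigma|=k-l$. Summing the last inequality over these $\sigma$ gives $(k-D-l)a_l\le2\beta(l+1)a_{l+1}$. Hence $a_l\ge\binom{k-D}{l}(2\beta)^{-l}\vol(P)$ for $l\le k-D$, and the lemma follows from (\ref{e:steiner}). \qed

\begin{lemma}\label{l:diff}
For a nonempty compact convex $P\subseteq\R^k$ and $\beta>0$, $\fat_{P-P}(63\beta)\le2\,\fat_P(\beta)$.
\end{lemma}
{\bf Proof}: Let $D=\fat_P(\beta)$, and restrict $P$ to $n$ coordinates that $P-P$ shatters at scale $63\beta$. Then $P-P$ contains a translate of $[0,126\beta]^n$, so $\vol(P)>0$. By Lemma~\ref{l:growth} and (\ref{e:rs}),
\[
64^{\,n-D}\vol(P)\le\vol(P+(P-P))\le\vol(2(P-P))\le8^n\vol(P).
\]
Thus $n\le2D$. \qed

Next, we apply Lemma~\ref{l:density} to a geometric grid. For $x\notin\tau$ and $r\in K|_\tau$, let $\low_x(r)$ and $\up_x(r)$ be the least and greatest values of $g(x)$ among the $g\in K$ with $g|_\tau=r$.

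\begin{lemma}\label{l:relative}
For every $\sigma\subseteq X$ of size $k\ge1$,
\[
(k-\kappa d)\,\vol(K|_\sigma)\le(\kappa-1)\sum_{x\in\sigma}\int_{K|_{\sigma-x}}\low_x(r)\,dr.
\]
\end{lemma}
{\bf Proof}: Let $u$ be uniform on $[0,1]^\sigma$, and put
\[
V=\{v\in\Z^\sigma:(\kappa^{v_x+u_x})_{x\in\sigma}\in K|_\sigma\},\qquad\omega(v)=\prod_{x\in\sigma}\kappa^{v_x+u_x}.
\]
Then $\fat_V(1/2)\le d$, and $\omega$ is summable because $K$ is bounded. The expected total weight is $\vol(K|_\sigma)/(\ln\kappa)^k$. In coordinate $x$, the largest grid value not exceeding a given $a>0$ has expectation $a(1-1/\kappa)/\ln\kappa$. So taking expectations in Lemma~\ref{l:density} gives
\[
(k-d)\,\vol(K|_\sigma)\le(1-1/\kappa)\sum_{x\in\sigma}\int_{K|_{\sigma-x}}\up_x(r)\,dr.
\]
Now substitute $\int\up_x=\vol(K|_\sigma)+\int\low_x$, and multiply by $\kappa$. \qed

\section{Bounds on the number of patterns}\label{s:patterns}

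This section gives two bounds that play the part of Sauer's lemma. For a nonempty compact convex $S\subseteq\R^X$ and $L>0$, define
\[
Z(S,L)=\sum_{\sigma\subseteq X}L^{|\sigma|}\mu^\sigma\,\vol(S|_\sigma).
\]
A {\em sample of intensity $L$} consists of independent Poisson processes of rate $L\mu_x$ on the lines $\{x\}\times\R$. The {\em pattern} of a function $g$ is the set of sample points $(x,r)$ with $r\le g(x)$. We use the Mecke formula (see \cite{LP}): if $\Pi$ is a Poisson process with diffuse intensity measure $\Lambda$, then for $\Phi\ge0$,
\begin{equation}\label{e:mecke}
\E\sum_{A\subseteq\Pi,\ |A|=k}\Phi(A,\Pi\setminus A)=\frac1{k!}\int\E\,\Phi(\{z_1,\ldots,z_k\},\Pi)\,d\Lambda^k(z).
\end{equation}

\begin{lemma}\label{l:cells}
The expected number of patterns of members of $S$ on a sample of intensity $L$ is at most $Z(S,L)$.
\end{lemma}
{\bf Proof}: The sample cuts $\R^X$ into boxes, and the patterns correspond to the boxes that meet $S$. The closed box with lower corner $p$ and side lengths $\ell_x$ meets $S$ exactly when $p\in S-\prod_x[0,\ell_x]$. Applying (\ref{e:mecke}) with $k=1$ on each line, the expected number of such boxes is
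\[
\prod_x(L\mu_x)\cdot\E\,\vol\Big(S-\prod_x[0,\ell_x]\Big),
\]
where the $\ell_x$ are independent exponential variables with means $1/(L\mu_x)$. By (\ref{e:steiner}), this equals $Z(S,L)$. \qed

The previous section limits how fast $Z$ can grow with $L$. To bound $Z$ itself, we show that a large value forces fast growth. For $\xi=(x_1,\ldots,x_k)\in X^k$, let $U_S(\xi)=\max_{g\in S}\prod_i|g(x_i)|$, and define
\[
W(S,L)=\sum_{k\ge0}\frac{L^k}{k!}\sum_{\xi\in X^k}\mu_{x_1}\cdots\mu_{x_k}U_S(\xi).
\]
This is finite because $S$ is bounded.

\begin{lemma}\label{l:zw}
Choose a compact convex $S\subseteq\R^X$ that contains $0$ and has $\mu(|g|)\le\rho$ for all $g\in S$. For every $L>0$ and every positive integer $J$,
\[
Z(S,L)\le W(S,2e^2L),\qquad W(S,L)^J\le W(S,2eJ^2L),\qquad W(S,L)\le e^{L\rho}Z(S,L).
\]
Consequently, if $\theta_J=1/(4e^3J^2)$, then
\begin{equation}\label{e:boot}
\ln Z(S,\theta_JL)\le\frac{L\rho+\ln Z(S,L)}{J}.
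\end{equation}
\end{lemma}
{\bf Proof}: If a random variable $Y$ has density at most $M$, then $\Pr(|Y|\le s)\le2Ms$, and so
\begin{equation}\label{e:log}
\E\ln|Y|\ge-\ln(2eM).
\end{equation}

For the first inequality, suppose $\vol(S|_\sigma)>0$, and let $Y$ be uniform on $S|_\sigma$. By the Brunn--Minkowski inequality, $Y_x$ has a density $e^{-\varphi}$ with $\varphi$ convex. Let this density attain its maximum $M_x$ at $a$. Since $\varphi(s)\le\varphi(a)+(s-a)\varphi'(s)$, integration by parts bounds the differential entropy of $Y_x$ by $1-\ln M_x$. Subadditivity of entropy and (\ref{e:log}) give
\[
\ln\vol(S|_\sigma)\le\sum_{x\in\sigma}(1-\ln M_x)\le|\sigma|\ln(2e^2)+\E\ln\prod_{x\in\sigma}|Y_x|.
\]
So $\vol(S|_\sigma)\le(2e^2)^{|\sigma|}U_S(\sigma)$, which proves the first inequality.

For the second, take sequences $\xi_1,\ldots,\xi_J$ of total length $n$, and let $g_j$ attain $U_S(\xi_j)$. If the $t_j$ are independent and uniform on $[0,1]$, then $g=\frac1J\sum_jt_jg_j$ lies in $S$. For each $j$ with $g_j(x)\ne0$, the density of $g(x)$ is at most $J/|g_j(x)|$. By (\ref{e:log}), the concatenated sequence satisfies
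\[
U_S(\xi_1\cdots\xi_J)\ge(2eJ)^{-n}\prod_jU_S(\xi_j).
\]
Now expand $W(S,L)^J$ and use $\sum_{k_1+\cdots+k_J=n}1/(k_1!\cdots k_J!)=J^n/n!$.

For the third, fix for each $\xi$ a function $g_\xi$ that attains $U_S(\xi)$ and does not depend on the order of $\xi$. Take a sample of intensity $L$. Call a finite set $A$ of sample points, with first coordinates $\xi$, {\em exact} if it consists precisely of the sample points lying between the graphs of $0$ and $g_\xi$. An exact set is determined by the pattern of its function $g_\xi$, so there are no more exact sets than patterns. By (\ref{e:mecke}), the expected number of exact sets is
\[
\sum_{k\ge0}\frac{L^k}{k!}\sum_{\xi\in X^k}\mu_{x_1}\cdots\mu_{x_k}U_S(\xi)\,e^{-L\mu(|g_\xi|)}\ge e^{-L\rho}W(S,L).
\]
Lemma~\ref{l:cells} gives the third inequality. Applying the three in turn gives (\ref{e:boot}). \qed

\begin{lemma}\label{l:cone}
For every $L>0$, both $\ln Z(K,L)$ and $\ln W(K,L)$ are at most $C\kappa(d+L)$.
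\end{lemma}
{\bf Proof}: Let $z_k$ be the term of degree $k$ in $Z(K,L)$. For $r\in K|_\tau$, any $g\in K$ that extends $r$ shows that $\sum_{x\notin\tau}\mu_x\low_x(r)\le\mu(g)\le1$. So multiplying Lemma~\ref{l:relative} by $L^k\mu^\sigma$ and summing over $|\sigma|=k$ gives $(k-\kappa d)z_k\le(\kappa-1)Lz_{k-1}$. Summing over $k$,
\[
\frac{\partial}{\partial L}\ln Z(K,L)\le\frac{\kappa d}{L}+\kappa-1.
\]
Integrate from $\theta_2L$ to $L$, and apply (\ref{e:boot}) with $\rho=1$, to get
\[
\ln Z(K,L)\le\kappa d\ln(1/\theta_2)+\kappa L+\frac{L+\ln Z(K,L)}2.
\]
This bounds $Z$, and the third inequality of Lemma~\ref{l:zw} then bounds $W$. \qed

When $\gamma$ is small, the small differences between members of $K$ have far fewer patterns.

\begin{lemma}\label{l:local}
Suppose $\gamma\le1$. Choose $\rho>0$, and let $S=\{u\in K-K:\mu(|u|)\le\rho\}$. Then for every $L>0$,
\[
\ln Z(S,L)\le L\rho/12+C(d+\gamma L).
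\]
\end{lemma}
{\bf Proof}: Let $\theta=\theta_{13}$ and $s=1008\gamma/\theta^2$. Fix $\sigma$ of size $k\ge1$ with $\vol(S|_\sigma)>0$, and let $b\in K$ maximize $\prod_{x\in\sigma}b(x)$. Since $K|_\sigma$ has an interior, $b$ is positive on $\sigma$. Divide each coordinate $x$ by $b(x)$, and let $P$ and $Q$ be the resulting images of $K|_\sigma$ and $S|_\sigma$. The first-order condition for the maximum says that $\sum_xv_x\le k$ for all $v\in P$.

Suppose $P$ shatters some coordinates at scale $8\gamma$, with thresholds $r_x$. The thresholds are at least $8\gamma$ and sum to at most $k$, so at most $k/8$ of them exceed $8$. For the others,
\[
\frac{r_x-8\gamma}{r_x+8\gamma}\le\frac{1-\gamma}{1+\gamma}\le e^{-2\gamma},
\]
so $G$ $\gamma$-relatively shatters those points. Hence $\fat_P(8\gamma)\le d+k/8$. Since $Q\subseteq P-P$, Lemma~\ref{l:diff} gives $\fat_Q(504\gamma)\le2d+k/4$. By Lemma~\ref{l:growth},
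\[
\vol(Q+[0,s]^k)\ge\theta^{-2(k-\fat_Q(504\gamma))}\vol(Q)\ge\theta^{4d-k}\vol(Q).
\]
Undoing the scaling and using (\ref{e:steiner}),
\[
\vol(S|_\sigma)\le\theta^{k-4d}\sum_{\tau\subseteq\sigma}\vol(S|_\tau)\,s^{|\sigma\setminus\tau|}\,U_K(\sigma\setminus\tau).
\]
This also holds if $\sigma$ is empty or the left side is zero. Multiplying by $L^k\mu^\sigma$ and summing over $\sigma$,
\[
Z(S,L)\le\theta^{-4d}\,Z(S,\theta L)\,W(K,\theta sL).
\]
By (\ref{e:boot}) and Lemma~\ref{l:cone},
\[
\ln Z(S,L)\le\frac{L\rho+\ln Z(S,L)}{13}+C(d+\gamma L),
\]
and the lemma follows by rearranging. \qed

\section{Sparsifier size bounds}\label{s:size}

We can now prove the main result.

\begin{theorem}\label{t:main}
There is an absolute constant $C$ such that, for every set $F$ of nonnegative functions and every $0<\epsilon\le1$,
\[
m_F(\epsilon)\le C\,\rfat_F(\epsilon/C).
\]
\end{theorem}
{\bf Proof}: We work in the setting of Section~\ref{s:standing}, with $\gamma\le1$. Let $S$ be as in Lemma~\ref{l:local}. That lemma gives an absolute constant $C_1\ge1$ such that $\ln Z(S,eL)\le L\rho/4+C_1(d+\gamma L)$. Take $L=d/\gamma$ and $\rho=24C_1\gamma$, so that
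\begin{equation}\label{e:small}
\ln Z(S,eL)\le L\rho/3=8C_1d.
\end{equation}

For each $x$, let $r_x$ be an independent exponential variable with rate $L\mu_x$. For $\tau\subseteq X$, let $u^\tau$ maximize $\mu(v)$ over those $v\in S$ with $v(x)\le r_x$ for all $x\in\tau$, with ties broken by least Euclidean norm. It depends only on $r|_\tau$. Let $u=u^X$, and let $\sigma=\{x:u(x)=r_x\}$ be the set of tight constraints. By convexity, removing the other constraints does not change the solution, so $u=u^\sigma$.

Thus $\sigma=\tau$ can occur only if $u^\tau$ equals $r$ on $\tau$, which requires $r|_\tau\in S|_\tau$, and $r_x>u^\tau(x)$ for all $x\notin\tau$. Write $v_+=\max(v,0)$. The density of such an $r|_\tau$, times the conditional probability of the second event, is
\[
\prod_{x\in\tau}L\mu_xe^{-L\mu_xu^\tau(x)}\prod_{x\notin\tau}e^{-L\mu_xu^\tau_+(x)}=L^{|\tau|}\mu^\tau e^{-L\mu(u^\tau_+)}.
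\]
Therefore
\[
\E\exp\big(|\sigma|+L\mu(u_+)\big)\le\sum_{\tau}(eL)^{|\tau|}\mu^\tau\vol(S|_\tau)=Z(S,eL).
\]
By (\ref{e:small}), we can fix a positive $r$ for which $|\sigma|\le8C_1d$ and $\mu(u_+)\le\rho/3$.

Since $0$ is feasible, $\mu(u)\ge0$, and so $\mu(|u|)\le2\mu(u_+)<\rho$. The constraint $\mu(|v|)\le\rho$ is therefore slack too, and $u$ maximizes $\mu(v)$ over all $v\in K-K$ with $v\le r$ on $\sigma$. The point $0$ satisfies these inequalities strictly. Hence there are Lagrange multipliers $\nu_x\ge0$, $x\in\sigma$, such that
\[
\mu(v)-\sum_{x\in\sigma}\nu_x(v(x)-r_x)\le\mu(u)\qquad\mbox{for all }v\in K-K.
\]
In particular $\mu(v)-\nu(v)\le\rho/3$. For a nonzero $g\in G$, both $g/\mu(g)$ and its negative lie in $K-K$, so
\[
|\nu(g)-\mu(g)|\le8C_1\gamma\,\mu(g).
\]
Finally, take $\gamma=\epsilon/(16C_1)$ and $d=\rfat_F(\gamma/2)$, which we may assume is finite. The relative error is then at most $\epsilon/2$, so $\nu$ is an $\epsilon$-sparsifier of size at most $8C_1d$. \qed

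\section{Bounds for particular classes}

In this section, we estimate $\rfat_F$ for three kinds of class. For the first two, we represent each member of the cone by a random member of a class of small VC-dimension. We use the standard chaining bound (see \cite{DL}): if ${\cal A}$ is a family of subsets of $\{1,\ldots,N\}$ with VC-dimension $D$, and $y$ is uniform on $\{-1,1\}^N$, then $\E\max_{A\in{\cal A}}\sum_{i\in A}y_i\le C\sqrt{DN}$.

\begin{lemma}\label{l:random}
Suppose $\cone(F)$ $\gamma$-relatively shatters $x_1,\ldots,x_N$ with thresholds $r_i$. Let ${\cal A}$ have VC-dimension $D$, and let $\phi$ be strictly increasing. Suppose that for each $g\in\cone(F)$ there is a random $A\in{\cal A}$ with $\Pr(i\in A)=\phi(g(x_i)/r_i)$ for all $i$. Then
\[
N\le\frac{CD}{(\phi(e^\gamma)-\phi(e^{-\gamma}))^2}.
\]
\end{lemma}
{\bf Proof}: Choose $y$ uniformly. Take $g\in\cone(F)$ with $g(x_i)=e^{\gamma y_i}r_i$ for all $i$, and draw the corresponding $A$. Then $\E\sum_{i\in A}y_i=N(\phi(e^\gamma)-\phi(e^{-\gamma}))/2$, and this is at most $C\sqrt{DN}$. \qed

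The {\em chain length} of $F\subseteq\{0,1\}^X$ is the largest $t$ for which there are $x_1,\ldots,x_t\in X$ and $f_1,\ldots,f_t\in F$ with $f_i(x_i)=1$, and $f_i(x_j)=0$ whenever $j<i$. The idea of passing to unions of sets in the next proof comes from \cite{BG}.

\begin{theorem}\label{t:sets}
Choose $F\subseteq\{0,1\}^X$ with chain length $t$, and $0<\epsilon\le1$. Then $m_F(\epsilon)\le Ct/\epsilon^2$.
\end{theorem}
{\bf Proof}: Let $x_1,\ldots,x_N$ be $\gamma$-relatively shattered, with $\gamma\le1$, and order them so that $r_1\le\cdots\le r_N$. Let ${\cal A}$ consist of all unions of sets $\{i:cf(x_i)>r_i\}$, with $c\ge0$ and $f\in F$.

Suppose ${\cal A}$ shatters $I$. For each $i\in I$, one of these generating sets meets $I$ in exactly $\{i\}$. Its parameters $c_i$ and $f_i$ satisfy $f_i(x_i)=1$ and $c_i>r_i$. For $j\in I$ with $j<i$, we have $c_if_i(x_j)\le r_j<c_i$, so $f_i(x_j)=0$. Hence $|I|\le t$.

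Given $g=\sum_jc_jf_j$ in $\cone(F)$, take independent exponential variables $E_j$ with mean $1$, and let
\[
A=\{i:c_jf_j(x_i)/E_j>r_i\mbox{ for some }j\}.
\]
Then $A\in{\cal A}$ and $\Pr(i\in A)=1-\exp(-g(x_i)/r_i)$. Lemma~\ref{l:random} gives $N\le Ct/\gamma^2$, and Theorem~\ref{t:main} completes the proof. \qed

\begin{corollary}
Each of the following has $\epsilon$-sparsifiers of size $O(n/\epsilon^2)$ for $0<\epsilon\le1$: the sets of hyperedges split by the partitions of the vertices of an $n$-vertex hypergraph; the supports of the words of an $n$-dimensional linear code over any field; and the complements of the flats of a matroid of rank $n$.
\end{corollary}
{\bf Proof}: Take $x_1,\ldots,x_t$ as in the definition of chain length. In the first case, each $x_i$ meets two connected components of the hypergraph formed by its predecessors. In the other two, $x_i$ is outside the span of its predecessors. So $t\le n$. \qed

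The next proof uses stable distributions, as Indyk \cite{In} did for sketching.

\begin{theorem}\label{t:lp}
Choose $0<p\le2$ and an $n$-dimensional space $V$ of real functions. Let $F=\{|v|^p:v\in V\}$. Then $m_F(\epsilon)\le C_p\,n/\epsilon^2$ for $0<\epsilon\le1$, where $C_p$ depends only on $p$.
\end{theorem}
{\bf Proof}: Let ${\cal A}$ consist of the sets $\{i:|v(x_i)|^p>r_i\}$, $v\in V$. Membership is decided by two linear inequalities in $v$, so ${\cal A}$ has VC-dimension $O(n)$. Given $g=\sum_j|v_j|^p$, put $v=\sum_j\zeta_jv_j$, where the $\zeta_j$ are independent copies of a symmetric $p$-stable variable $\zeta$. Then $|v(x)|^p$ is distributed as $g(x)|\zeta|^p$. So Lemma~\ref{l:random} applies with $\phi(s)=\Pr(s|\zeta|^p>1)$. Since $\zeta$ has a positive continuous density, we get $\rfat_F(\gamma)\le C_p\,n/\gamma^2$ for $\gamma\le1$. Now apply Theorem~\ref{t:main}. \qed

For clustering, we subtract the cost of the nearest center in a reference solution, as in \cite{FL,CSS}. The cases $z=1$ and $z=2$ below are $k$-median and $k$-means.

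\begin{theorem}\label{t:cluster}
Choose a metric space $X$, a set $Y\subseteq X$ of $n\ge2$ points, a positive integer $k$, and $0<z\le2$. Let $F$ consist of the functions $f_T(x)=\dist(x,T)^z$, where $T\subseteq Y$ and $1\le|T|\le k$. Then $m_F(\epsilon)\le Ck(\ln n)/\epsilon^2$ for $0<\epsilon\le1$.
\end{theorem}
{\bf Proof}: Since $\dist^{z/2}$ is a metric, we may assume $z=2$. Let $x_1,\ldots,x_N$ be $\gamma$-relatively shattered, with $\gamma\le1$ and $N>k$. Put $\cost(T)=\sum_if_T(x_i)/r_i$, and let $T^*$ minimize it. The minimum is positive because $N>k$. Multiplying all thresholds by a constant, we may assume that $\cost(T^*)=N$. Then $I=\{i:f_{T^*}(x_i)\le2r_i\}$ has at least $N/2$ elements.

Let $a_i$ be a point of $T^*$ nearest to $x_i$, and define $v_T\in\R^I$ by $v_{T,i}=(f_T(x_i)-f_T(a_i))/r_i$. By the triangle inequality,
\[
r_i|v_{T,i}|\le\sqrt{2r_i}\,\Big(2\sqrt{f_T(x_i)}+\sqrt{2r_i}\Big),
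\]
so $v_{T,i}^2\le16f_T(x_i)/r_i+8$. Since $\cost(T)\ge N$, it follows that $\|v_T\|_2\le5\,\cost(T)/\sqrt N$.

For $y\in\{-1,1\}^N$, there is a $g=\sum_Tc_Tf_T$ in $\cone(F)$ with $g(x_i)=(1+\gamma y_i/2)r_i$ for all $i$. Then $\sum_Tc_T\cost(T)\le2N$, so $\sum_Tc_T\|v_T\|_2\le10\sqrt N$. For $i\in I$,
\[
\frac{\gamma y_i}2=\Big(\frac{g(a_i)}{r_i}-1\Big)+\sum_Tc_Tv_{T,i}.
\]
The $a_i$ take at most $k$ values, so the vector in parentheses lies in a subspace of $\R^I$ of dimension at most $k+1$ that does not depend on $y$. Let $P$ be the orthogonal projection onto its complement, and restrict $y$ to $I$. Taking the inner product with $Py$,
\[
\frac\gamma2\|Py\|_2^2\le10\sqrt N\,\max_T\frac{|\langle y,Pv_T\rangle|}{\|v_T\|_2},
\]
where $0/0=0$. Now let $y$ be uniform. The left side has expectation at least $(\gamma/2)(N/2-k-1)$. The maximum is over at most $n^k$ sets, so by Hoeffding's inequality its expectation is at most $C\sqrt{k\ln n}$. Hence $N\le Ck(\ln n)/\gamma^2$, and Theorem~\ref{t:main} applies. \qed

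\section{Bounds at the exact scale}\label{s:scale}

Theorem~\ref{t:main} loses a constant factor in the scale. In this section we remove that loss, at the price of a larger constant in the size. The result holds for all $\gamma$, including those that correspond to a large distortion.

\begin{theorem}\label{t:scale}
For all $\gamma,\alpha>0$, there is a constant $C_{\gamma,\alpha}$ such that every set $F$ of nonnegative functions satisfies
\[
m_F(2\gamma+\alpha)\le C_{\gamma,\alpha}\,\rfat_F(\gamma).
\]
\end{theorem}

We need the prediction strategy of Bartlett and Long. The VC-dimension of a class of $\{0,\star,1\}$-valued functions is the largest size of a set on which the class realizes all $\{0,1\}$-labelings. A strategy receives a finite set of labeled points and one new point, and predicts $0$ or $1$. It makes a {\em mistake} if the true label is not $\star$ and differs from the prediction. The following is what the proof of Lemma~4 of \cite{BL} establishes, by running the one-inclusion strategy of \cite{HLW} on the points whose label is not $\star$.

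\begin{lemma}[\cite{BL}]\label{l:cwdc}
For every class of $\{0,\star,1\}$-valued functions with VC-dimension at most $d$, there is a strategy with the following property. For each function in the class and each finite set $\Omega$, there are at most $d$ points $z\in\Omega$ at which the strategy makes a mistake when given the labels of $\Omega\setminus\{z\}$.
\end{lemma}

Suppose $\Omega_0$ contains each point of $\Omega$ independently with probability $p$. Whether the strategy errs at $z$, given the labels of $\Omega_0\setminus\{z\}$, is independent of whether $z\in\Omega_0$. By the lemma, at most $d$ such points lie in $\Omega_0$. So the strategy trained on $\Omega_0$ makes at most $d/p$ mistakes on $\Omega\setminus\Omega_0$ in expectation.

We return to the setting of Section~\ref{s:standing}. Choose $0<\eta\le1/2$, and let $a=\kappa e^\eta$. Let $\Pi$ be a sample of intensity $L$, restricted to $X\times(0,H]$, where $H$ exceeds $ag(x)$ for all $g\in K$ and all $x$. Call a pair $(g,h)\in K\times K$ {\em feasible} if
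\[
ag(x)-h(x)\le r\qquad\mbox{for all }(x,r)\in\Pi.
\]

\begin{lemma}\label{l:value}
There is a constant $C_{\gamma,\eta}$ such that, if $L=C_{\gamma,\eta}\,d$, then with probability at least $1/2$ every feasible pair has $\mu(g)-a\mu(h)\le\eta$.
\end{lemma}
{\bf Proof}: Let $B$ be the event that the conclusion fails. On $B$, choose an offending pair $(g,h)$ as a function of $\Pi$. (By shrinking it slightly, we can take it from a fixed countable dense set.) Let $\Pi'$ be an independent copy of $\Pi$, and let $\Omega=\Pi\cup\Pi'$. Let $\Omega_0$ contain each point of $\Omega$ independently with probability $p$, which we choose below. From the labels on $\Omega_0$, we will construct a set with many points of $\Pi'$ and few of $\Pi$.

Let $T=\{e^{j\eta}:|j|\le J\}$, where $J$ is the least integer for which $M=e^{J\eta}\ge\max(\kappa,4/\eta)$. For $f\in K$ and $t\in T$, give the point $(x,r)$ the label $1$ if $f(x)\ge\kappa tr$, the label $0$ if $f(x)<tr$, and the label $\star$ otherwise. For fixed $t$, this class has VC-dimension at most $d$, since the points of a shattered set have distinct first coordinates and $G$ $\gamma$-relatively shatters these.

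For each $t\in T$ and $f\in\{g,h\}$, train the strategy of Lemma~\ref{l:cwdc} on $\Omega_0$ and predict the other labels in $\Omega$. On $\Omega_0$, predict the true label, with $\star$ replaced by $0$. Call a point {\em spoiled} if any of its $2|T|$ predictions is a mistake. Given $\Pi$ and $\Pi'$, the expected number of spoiled points is at most $2|T|d/p$.

For $z=(x,r)\in\Omega$, let $\hat g(z)=tr$ for the largest $t$ at which the prediction for $g$ is $1$, or $\hat g(z)=0$ if there is none. Let $\hat h(z)=\kappa tr$ for the smallest $t$ at which the prediction for $h$ is $0$, or $\hat h(z)=\infty$ if there is none. Put
\[
R=\{z=(x,r)\in\Omega:a\hat g(z)-\hat h(z)>r\}.
\]
At an unspoiled point, $\hat g(z)\le g(x)$ and $\hat h(z)\ge h(x)$. Since $(g,h)$ is feasible, every point of $R\cap\Pi$ is spoiled.

Next, consider the region
\[
\Gamma=\{(x,r):g(x)/M<r<(g(x)-ah(x))/2\}.
\]
Given $\Pi$, the size of $\Pi'\cap\Gamma$ is Poisson with mean at least $L(\eta/2-1/M)\ge L\eta/4$. Let $z$ be an unspoiled point of $\Gamma$. The prediction for $g$ is $1$ at $t=1/M$ and $0$ at $t=M$. So the value of $t$ that defines $\hat g(z)$ is followed by one with prediction $0$, which gives $g(x)<a\hat g(z)$. The prediction for $h$ is also $0$ at $t=M$. The value of $t$ that defines $\hat h(z)$ either is $1/M$ or follows one with prediction $1$, which gives $\hat h(z)\le\max(r,ah(x))$. Thus
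\[
a\hat g(z)-\hat h(z)>g(x)-ah(x)-r>r,
\]
and $z\in R$.

Call a subset of $\Omega$ {\em unbalanced} if it has at least $L\eta/10$ points and at most a tenth of them lie in $\Pi$. Suppose $L/d$ is large in terms of $p$, $\eta$ and $|T|$. By the inequalities of Chebyshev and Markov, conditioned on $B$, with probability at least $4/5$ we have $|\Pi'\cap\Gamma|\ge L\eta/5$ and at most $L\eta/100$ points are spoiled. In that case $R$ is unbalanced.

On the other hand, $R$ is determined by $\Omega$, $\Omega_0$, and the patterns on $\Omega_0$ of the $4|T|$ functions $f/t$ and $f/(\kappa t)$, where $f\in\{g,h\}$ and $t\in T$. These functions lie in $MK$, and $\Omega_0$ is a restriction of a sample of intensity $2pL$. By Lemmas~\ref{l:cells} and~\ref{l:cone}, with probability at least $9/10$ the number of patterns of $MK$ on $\Omega_0$ is at most $10\exp(C\kappa(d+2pML))$. Given $\Omega$ and $\Omega_0$, the points are assigned to $\Pi$ and $\Pi'$ by independent fair coins. So by Hoeffding's inequality, a fixed set is unbalanced with probability at most $e^{-L\eta/32}$. Therefore
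\[
\frac45\Pr(B)\le\frac1{10}+\Big(10\,e^{C\kappa(d+2pML)}\Big)^{4|T|}e^{-L\eta/32}.
\]
Choose $p$ so that $8C\kappa pM|T|\le\eta/64$. Then, if $L/d$ is large enough, the right side is at most $2/5$. \qed

\noindent{\bf Proof} (of Theorem~\ref{t:scale}): Take $L$ as in Lemma~\ref{l:value}. Note that $aK-K\subseteq a(K-K)$. By (\ref{e:mecke}) and (\ref{e:rs}), the probability that the graph of some member of $aK-K$ passes through $k$ points of $\Pi$ is at most
\[
\sum_{|\sigma|=k}(4aL)^k\mu^\sigma\vol(K|_\sigma)\le e^{-k}Z(K,4eaL).
\]
By Lemma~\ref{l:cone}, this is less than $1/2$ for some $k\le C\kappa(d+aL)$. Fix a $\Pi$ for which no such graph exists and the conclusion of Lemma~\ref{l:value} holds.

Maximize $\mu(g)-a\mu(h)$ over feasible pairs. The maximum is at most $\eta$, fewer than $k$ constraints are tight, and $(0,0)$ is strictly feasible. The Lagrange multipliers therefore give a weighting $\nu$ of size less than $k$ with
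\[
\mu(g)-a\mu(h)-\nu(ag-h)\le\eta\qquad\mbox{for all }g,h\in K.
\]
Setting each of $h$ and $g$ to zero in turn, we find that every $f\in G$ with $\mu(f)=1$ has
\[
(1-\eta)/a\le\nu(f)\le a+\eta.
\]
So $\nu$ is a $(2\gamma+3\eta)$-sparsifier. Taking $\eta=\min(\alpha/4,1/2)$, and replacing $\gamma$ with $\gamma+\alpha/8$ to allow for the closure, completes the proof. \qed

\section{Lower bounds}

In this section, we show that the bounds of Theorems~\ref{t:main} and~\ref{t:scale} have matching lower bounds for each individual class.

\begin{theorem}\label{t:lower}
Choose a set $F$ of nonnegative functions and $\gamma>0$. Then $m_F(\gamma)\ge\rfat_F(\gamma)/2$. Moreover, for $0<\alpha<2\gamma$, there is a $c_{\gamma,\alpha}>0$, independent of $F$, such that
\[
m_F(2\gamma-\alpha)\ge c_{\gamma,\alpha}\,\rfat_F(\gamma).
\]
\end{theorem}
{\bf Proof}: Let $x_1,\ldots,x_N$ be $\gamma$-relatively shattered, and let $\mu$ give $x_i$ the weight $1/r_i$. Suppose $\nu$ is an $\epsilon$-sparsifier of size $pN$. There is a $g\in\cone(F)$ equal to $e^{-\gamma}r_i$ on the support of $\nu$ and to $e^\gamma r_i$ at the other points. There is also an $h\in\cone(F)$ with these values interchanged. With $\kappa=e^{2\gamma}$, we have $\nu(h)=\kappa\nu(g)$, and so
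\[
e^{2\epsilon}\ge\kappa\,\frac{\mu(g)}{\mu(h)}=\kappa\,\frac{p+\kappa(1-p)}{\kappa p+1-p}.
\]
The right side exceeds $e^{2\gamma}$ if $p<1/2$, and tends to $e^{4\gamma}$ as $p\to0$. Both claims follow. \qed

Together, Theorems~\ref{t:scale} and~\ref{t:lower} identify the critical scale.

\begin{corollary}
Choose $\epsilon>0$. If $\rfat_F(\gamma)$ is finite for some $\gamma<\epsilon/2$, then $m_F(\epsilon)$ is finite. If $\rfat_F(\gamma)$ is infinite for some $\gamma>\epsilon/2$, then $m_F(\epsilon)$ is infinite.
\end{corollary}

Finally, the dimension bounds the length of any summary of the data from below. So a class that has short summaries of any kind also has small sparsifiers. For a weighting $\mu$ and a subset $A$ of its support, let $\mu_A$ be the restriction of $\mu$ to $A$.

\begin{theorem}\label{t:sketch}
There is an absolute constant $C$ for which the following holds. Choose $0<\epsilon\le1/C$. Suppose that, for every weighting $\mu$, the subsets $A$ of its support can be encoded in $s$ bits so that the code of $A$ determines each $\mu_A(f)$, $f\in F$, to within a factor of $e^{\epsilon}$. The encoding may depend on $\mu$. Then $m_F(C\epsilon)\le Cs$.
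\end{theorem}
{\bf Proof}: Let $x_1,\ldots,x_N$ be $40\epsilon$-relatively shattered, where $40\epsilon\le1$, and let $\mu$ give $x_i$ the weight $1/r_i$. Suppose $A$ and $A'$ have the same code, with $|A|\ge|A'|$. Then $\mu_A(g)\le e^{2\epsilon}\mu_{A'}(g)$ for all $g\in\cone(F)$. Take $g$ with $g(x_i)/r_i$ equal to $1+20\epsilon$ on $A\setminus A'$, to $1-20\epsilon$ on $A'\setminus A$, and to $1$ elsewhere. Then
\[
20\epsilon\,|A\,\triangle\,A'|\le\mu_A(g)-\mu_{A'}(g)\le(e^{2\epsilon}-1)N\le5\epsilon N.
\]
So the sets with a given code lie in a Hamming ball of radius $N/4$, which has at most $2^Ne^{-N/8}$ members. Hence $N\le8s$, and Theorem~\ref{t:main} completes the proof. \qed

\end{document}
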